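\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\yes}{\ding{51}}
\newcommand{\no}{\ding{55}}
\DeclareMathOperator{\E}{E}

\title{How Little Regularization does GAN Training Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mescheder, Geiger and Nowozin showed that unregularized GAN training fails on one singular data distribution, a point mass, and that the gradient penalty $R_1$ restores local convergence. We determine how far both results extend. For every data distribution on $\R^d$ and every pointwise quadratic gradient penalty, we give a necessary and sufficient condition for the local training time to be bounded over well-conditioned Lipschitz discriminators of any size. For a generator with an output bias and no penalty, the condition is exactly absolute continuity. On every other distribution, even one of full support and full dimension, one additional discriminator parameter can make training arbitrarily slow, however the learning rates are tuned. A penalty repairs this if and only if it acts at the data points themselves, in all directions normal to a measure-theoretic tangent space. We also prove two lower bounds that need no adversarial discriminator. On smooth manifolds, a Gaussian kernel of bandwidth $\ell$ takes time $\Omega(\ell^{-2})$ without a penalty and $O(1)$ with $R_1$. On finite training sets, every discriminator takes time $\Omega(d)$ without a penalty, whereas two steps can suffice with $R_1$.
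\end{abstract}

\section{Introduction}

Generative Adversarial Networks (GANs) \citep{goodfellow} are trained by gradient steps in a two-player game, and the behavior of these steps depends on the geometry of the data. \citet{nagarajan} proved local convergence for absolutely continuous distributions. \citet{mgn} then showed that training need not converge when the data is a point mass, an example they call the Dirac-GAN. They traced the failure to discriminator gradients normal to the data manifold, and proved that penalizing the gradient on real data ($R_1$) or on generated data ($R_2$) gives local convergence in general. These penalties remain central to modern GANs \citep{huang}.

\begin{table}[t]
\centering
\begin{tabular}{lcc}\toprule
Penalty & a.c.\ data & all other data\\\midrule
None & \yes & \no\\
Function values, including finite differences & \yes & \no\\
Gradient at data points with Gaussian noise & \yes & \no\\
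Gradient at points drawn from $\nu$ & \yes & iff $p_{\rm sing}\ll\nu$\\
$R_1$ or $R_2$ & \yes & \yes\\
Normal part of $R_1$ only & \yes & \yes\\\bottomrule
\end{tabular}
\caption{Uniform convergence (Definition~\ref{def:uniform}) for generators with an output bias. A cross means failure on \emph{every} distribution that is not absolutely continuous (a.c.). The singular part of the data distribution is denoted by $p_{\rm sing}$.}
\label{tab}
\end{table}

This leaves two questions. On which distributions does unregularized training fail? And how much of $R_1$ is needed? Local convergence alone is too coarse a criterion to answer them. We will see a distribution on a set of measure zero for which training converges locally without any penalty, although the time it takes cannot be bounded. We therefore ask for a bound on the time that depends on the discriminator only through the size and Lipschitz constant of its features and the strength of its response to the generator.

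The closest work on the second question is by \citet{kim}. For Wasserstein GANs, they prove local stability when the support of the penalty measure contains that of the data, and they ask how this measure affects the speed. \citet{nie} relate the speed to the conditioning of the Jacobian. \citet{khrulkov} express it through a Poincar\'e constant when the data has a density, and \citet{becker} compute it for kernel discriminators near isolated points. We know of no earlier condition that is both necessary and sufficient for general data.

Our condition comes from geometric measure theory. Every measure has a tangent space at almost every point \citep{bcj,am}, and by a theorem of \citet{dpr} this space is proper on the singular part of the measure. We show that it consists of exactly the directions in which the GAN objective can be relied on to damp oscillations. We make three contributions:
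\begin{itemize}
\item We extend the negative result for the Dirac-GAN to every distribution that is not absolutely continuous, and show that it extends no further.
\item We characterize the penalties that give a uniform training time (Table~\ref{tab}). The tangential part of $R_1$ can be dropped, but no normal direction can.
\item We separate $R_1$ from unregularized training for Gaussian kernel discriminators on manifolds, and for the best possible discriminator on a finite training set.
\end{itemize}
The results concern exact gradients and the linearized dynamics at an equilibrium with zero discriminator. Proofs are given in the supplementary material.

\section{Slow convergence in GAN training}

\subsection{Background}

Let $p$ be a probability distribution on $\R^d$. As in \citet{mgn}, the generator minimizes
\[
L(\theta,\psi)=\E_z\bigl[f(D_\psi(G_\theta(z)))\bigr]+\E_p\bigl[f(-D_\psi(x))\bigr],
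\]
where $f'(0)\ne0$ and $f''(0)<0$. The discriminator maximizes $L-R(D_\psi)$ for a nonnegative quadratic penalty $R$. We place the equilibrium at $(\theta,\psi)=(0,0)$ and assume that $G_0(z)$ has law $p$, that $D_0=0$, and that we may differentiate under the expectations.

To first order, the two networks are described by
\[
V(x)=\E\bigl[\nabla_\theta G_0(z)\mid G_0(z)=x\bigr],\qquad
\varphi_\psi(x)=\psi^\T\nabla_\psi D_0(x).
\]
Thus $V(x)w$ is the mean velocity of the samples at $x$ when $\theta$ moves in direction $w$. We assume $V\in L^1(p)$, and we call the functions $\varphi_\psi$ \emph{features}. Put
\[
b(\varphi)=f'(0)\E_p[V^\T\nabla\varphi],\qquad
q(\varphi)=2|f''(0)|\E_p[\varphi^2]+2R(\varphi).
\]
The \emph{coupling} $B$ and the symmetric \emph{damping} $Q$ are defined by $B^\T\psi=b(\varphi_\psi)$ and $\psi^\T Q\psi=q(\varphi_\psi)$. The Jacobian computation of \citet[Lemmas D.2 and D.4]{mgn} gives the linearized updates
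\begin{equation}\label{eq:dyn}
\theta_{t+1}=\theta_t-h_GB^\T\psi_t,\qquad
\psi_{t+1}=\psi_t+h_D(B\theta_{t+\alpha}-Q\psi_t).
\end{equation}
Here $\alpha=0$ for simultaneous and $\alpha=1$ for alternating gradient descent. Our statements apply to both unless one is named.

A direction $w$ with $w^\T b(\varphi)=0$ for all $\varphi\in C_c^\infty$ does not change the generated distribution to first order and takes no part in \eqref{eq:dyn}. We restrict $\theta$ to the orthogonal complement of these directions, which we write as $\R^n$, $n\ge1$.

\begin{definition}
The \emph{training time} at learning rates $h_G,h_D>0$ is
\[
S=\sup_{|\theta_0|=1,\ \psi_0=0}\ \sum_{t\ge0}|\theta_t|^2 .
\]
Learning rates are \emph{admissible} if $h_D\|Q\|\le2$. The infimum of $S$ over admissible learning rates is $S^*$.
\end{definition}

An error that decays like $e^{-t/t_0}$ gives $S\approx t_0/2$. In general, at most $S/\epsilon^2$ iterates have error above $\epsilon$. Admissibility says that the discriminator's updates are stable when the generator is frozen. The next two lemmas bound the training time from both sides. They also hold when $\psi$ ranges over a Hilbert space.

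\begin{lemma}\label{lem:lower}
Let $e$ be a unit eigenvector of $BB^\T$ with positive eigenvalue. Then $S\ge1/(8h_D\,e^\T Qe)$ for all admissible learning rates. In particular, if $Q\ne0$,
\[
S^*\ge\frac{\|Q\|}{16\,e^\T Qe}.
\]
\end{lemma}

\begin{lemma}\label{lem:upper}
Suppose that $\|B\|\le\bar b$, $\|Q\|\le\bar q$ and $B^\T QB\succeq\kappa\bar b^2\bar q\,I$ with $\bar b,\bar q,\kappa>0$. Let $h=\kappa^2/416$, $h_D=h/\bar q$ and $h_G=h\bar q/\bar b^2$. Then, from any initial point,
\[
\sum_{t\ge0}|\theta_t|^2\le 3\cdot10^4\,\kappa^{-4}\bigl(|\theta_0|^2+(\bar q/\bar b)^2|\psi_0|^2\bigr).
\]
\end{lemma}

\subsection{The Cantor-GAN}

A $C^1$ function that vanishes on the middle-thirds Cantor set also has zero derivative there. For data on this set, the proof of Theorem~4.1 of \citet{mgn} therefore goes through with penalty weight zero. By the criterion of local convergence, no regularization is needed. The following example shows what this criterion misses.

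Fix a smooth function $g$ supported in $(-1,1)$ with $g(u)=u$ for $|u|\le2/3$. Let
\[
\varphi_k(x)=\sum_c3^{-k}g\bigl(3^k(x-c)\bigr),
\]
where $c$ runs over the midpoints of the $2^k$ intervals in stage $k$ of the Cantor construction. The summands have disjoint supports, so the Lipschitz constant of $\varphi_k$ does not depend on $k$.

\begin{definition}
The \emph{Cantor-GAN} of level $k$ has the Cantor distribution as $p$, the generator $G_\theta(z)=z+\theta$ with $z\sim p$, and the discriminator $D_\psi=\psi_1\varphi_k+\psi_2$.
\end{definition}

On the data, $\varphi_k$ has slope $1$, mean $0$ and variance $9^{-k}/8$. Without a penalty we get
\[
B=f'(0)\begin{pmatrix}1\\0\end{pmatrix},\qquad
Q=2|f''(0)|\begin{pmatrix}9^{-k}/8&0\\0&1\end{pmatrix},
\]
and Lemma~\ref{lem:lower} gives $S^*\ge9^k/2$. The penalty $R_1=\frac\gamma2\E_p|\nabla D|^2$ adds $\gamma$ to the first entry of $Q$. By Lemma~\ref{lem:upper}, it makes $S^*$ bounded in $k$.

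\subsection{What causes the slowdown?}

The generator responds to the \emph{slope} of a feature on the data, while the unregularized objective damps only its \emph{value}. In the Dirac-GAN there is a feature of slope one and value zero. In the Cantor-GAN there are features of slope one and arbitrarily small value, because the gaps in the data leave room to descend again.

A general singular distribution has no gaps, and in higher dimensions it has no evident normal direction. Our task is to find the slopes that small Lipschitz functions can have on an arbitrary distribution, and to decide which of them a given penalty detects.

\section{Regularization strategies}

We consider all penalties of the form
\begin{equation}\label{eq:pen}
R(D)=\frac12\int|A(x)\nabla D(x)|^2\,d\nu(x)+\frac12W(D).
\end{equation}
Here $\nu$ is a finite measure, $A$ is a bounded Borel matrix field, and $W$ is a nonnegative quadratic form with $W(D)\le C\|D\|_\infty^2$. If these objects depend on the parameters, only their values at the equilibrium enter \eqref{eq:dyn}, because $D_0=0$.

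\subsection{Gradient penalties}

The measure $\nu$ says where the gradient is penalized, and $A$ says in which directions. For $R_1$, $R_2$ and the penalty of \citet{roth}, we have $\nu=p$ and $A$ is a multiple of the identity. One can also draw the points by adding noise to the data, as \citet{kodali} do for a penalty that is not zero-centered, or by interpolating between samples \citep{thanh,kim}.

\subsection{Penalties on function values}

The term $W$ covers penalties that avoid differentiating through $\nabla D$. Examples are a penalty on $D^2$, consistency regularization \citep{zhang}, and the finite-difference substitute $\E[(D(x+\sigma u)-D(x))^2]$ for $R_1$, with Gaussian $u$ and fixed $\sigma>0$ \citep{lin}.

Weight decay and consensus optimization act on parameters and are not of the form \eqref{eq:pen}. Gaussian instance noise \citep{sonderby} replaces $p$ by an absolutely continuous distribution, to which our results then apply.

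\section{General results}

\subsection{The tangent space of a distribution}

Call a finite $\R^d$-valued measure $\tau$ a \emph{flux} if its divergence is a finite measure, that is,
\begin{equation}\label{eq:flux}
\Bigl|\int\nabla\varphi\cdot d\tau\Bigr|\le C_\tau\|\varphi\|_\infty\qquad\text{for all }\varphi\in C_c^\infty(\R^d).
\end{equation}
Fluxes are also known as one-dimensional normal currents. We write $d\tau/dp$ for the density of the part of $\tau$ that is absolutely continuous with respect to $p$.

\begin{definition}\label{def:tangent}
Choose fluxes $\tau_i$ whose densities $v_i=d\tau_i/dp$ are $L^1(p)$-dense among the densities of all fluxes. The \emph{tangent space} of $p$ at $x$ is $T(x)=\operatorname{span}\{v_1(x),v_2(x),\dots\}$.
\end{definition}

Every flux satisfies $d\tau/dp\in T$ almost everywhere, since $L^1$ convergence gives almost everywhere convergence of a subsequence. Hence $T$ is independent of the choice, up to $p$-null sets. This is the tangent space of \citet{bcj}, and it agrees with the decomposability bundle of \citet{am}. For a density on a smooth submanifold it is the usual tangent space.

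Write $\nu=\rho p+\nu_s$ with $\nu_s$ singular with respect to $p$. The \emph{unpenalized normal space} is
\[
N(x)=\{\xi\in T(x)^\perp:\ \rho(x)A(x)\xi=0\}.
\]
Let $\Pi(x)$ be the orthogonal projection onto $N(x)$. The generator's motion in these directions is measured by
\[
\omega=|f'(0)|\max_{|w|=1}\E_p|\Pi Vw| .
\]

\subsection{Uniform convergence}

A discriminator can be slow for the trivial reason that it hardly reacts to the generator. We exclude this by a quantitative form of Assumption~III(ii) of \citet{mgn}.

\begin{definition}\label{def:uniform}
Let $\mathcal D(\Lambda,\beta)$ be the class of discriminators, with any finite number of parameters, whose features are $C^1$ and satisfy
\[
\|\varphi_\psi\|_\infty\le\Lambda|\psi|,\qquad\|\nabla\varphi_\psi\|_\infty\le\Lambda|\psi|,\qquad|Bw|\ge\beta|w|
\]
for all $\psi$ and $w$. Training is \emph{uniformly convergent} if $S^*$ is bounded on $\mathcal D(\Lambda,\beta)$ for all $\Lambda,\beta>0$.
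\end{definition}

\begin{thm}\label{thm:main}
Fix a data distribution, a generator and a penalty \eqref{eq:pen}. Training is uniformly convergent if and only if $\omega=0$. More precisely:
\begin{enumerate}
\item[(i)] If $\beta>\Lambda\omega$, then a single pair of admissible learning rates makes $S$ bounded on $\mathcal D(\Lambda,\beta)$.
\item[(ii)] Let $\omega>0$, and let $D\in\mathcal D(\Lambda,\beta)$ be any discriminator with $Q\ne0$. There are $\Lambda',\beta'>0$ and discriminators $D^k\in\mathcal D(\Lambda',\beta')$ with $S^*\to\infty$. Each $D^k$ has one more parameter than $D$ and represents every function that $D$ does. For any fixed learning rates and all large $k$, the Jacobian of simultaneous gradient descent has an eigenvalue outside the unit circle.
\item[(iii)] The threshold in (i) is sharp: if $n=1$ and $\beta<\Lambda\omega$, then $S^*$ is unbounded on $\mathcal D(\Lambda,\beta)$.
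\end{enumerate}
\end{thm}

In (i) the learning rates are chosen before the discriminator, and in (ii) they may be tuned to it. Learning rates beyond the admissible range do not help in (ii) either (Remark~\ref{rem:large}).

The condition simplifies when the generator has an \emph{output bias}, meaning a trainable vector in $\R^d$ that is added to its output.

\begin{corollary}\label{cor}
For a generator with an output bias, training is uniformly convergent if and only if $N(x)=\{0\}$ for $p$-almost every $x$. In particular:
\begin{enumerate}
\item[(i)] Without a gradient term, and for any $W$, this holds if and only if $p$ is absolutely continuous.
\item[(ii)] For $A=\sqrt\gamma I$ with $\gamma>0$, it holds if and only if $p_{\rm sing}\ll\nu$, where $p_{\rm sing}$ is the part of $p$ that is singular with respect to Lebesgue measure.
\end{enumerate}
\end{corollary}

This gives Table~\ref{tab}. The support condition of \citet{kim} is thus not enough for a uniform training time: the penalty must put \emph{mass} on the data. Gaussian noise of any size removes this mass. So does interpolation when $p$ is uniform on a sphere of positive dimension, since the interpolated points lie in the open ball.

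On the other hand, the penalty may ignore all tangential directions. The choice $\nu=p$, with $A$ the projection onto $T^\perp$, has $N=\{0\}$. Its rank $d-\dim T(x)$ is the smallest possible at almost every point. The explanation of instability through normal gradients given by \citet{mgn} is therefore exact, and it needs no manifold.

\subsection{Lower bounds without an adversarial discriminator}

The discriminators in Theorem~\ref{thm:main}(ii) are built for the purpose. On manifolds, a standard discriminator shows the same behavior as its resolution increases.

\begin{thm}\label{thm:kernel}
Let $p$ have a smooth positive density on a compact smooth submanifold of $\R^d$ without boundary, of dimension $1\le r<d$. Suppose that $V$ is smooth and that $Vw$ is not everywhere tangent for any $w\ne0$. Let $D_\psi=\psi$ range over the reproducing kernel Hilbert space of $K(x,y)=\exp(-|x-y|^2/2\ell^2)$. As $\ell\to0$, we have $S^*=\Omega(\ell^{-2})$ without a penalty, and $S^*=O(1)$ with $R_1$ for any fixed $\gamma>0$.
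\end{thm}

The hypothesis on $V$ holds, for example, when the generator translates the data.

Finally, we ask whether a well-chosen discriminator can replace the penalty. \citet[Section~4.3]{mgn} identify two kinds of stable equilibria for unregularized training, energy solutions and full-rank solutions, and leave their existence in high dimensions open. Energy solutions have $D_0\ne0$ and lie outside our setting. For equilibria with $D_0=0$ on a finite training set, we have the following answer.

\begin{thm}\label{thm:finite}
Let $p$ be uniform on $m$ distinct points $x_i\in\R^d$, and let the generator move each point freely, $G_\theta(i)=x_i+\theta_i$.
\begin{enumerate}
\item[(i)] Without a penalty, $S\ge d/4$ for every discriminator and all learning rates.
\item[(ii)] With $R_1$, there are a discriminator and admissible learning rates for which \eqref{eq:dyn} reaches zero in two steps.
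\item[(iii)] Without a penalty, there are a discriminator and admissible learning rates for which the alternating version of \eqref{eq:dyn} reaches zero in $2d$ steps.
\end{enumerate}
\end{thm}

For $d\ge2$ this problem has no full-rank solution. Such a solution needs features that are linearly independent on the data, hence at most $m$ of them, and it needs at least $md$ features to detect the generator's motion. Part (iii) thus gives a stable equilibrium of a third kind, and part (i) shows that a cost linear in $d$ cannot be avoided.

\section{Conclusion}

When GAN training is measured by a time bound that is uniform in the discriminator, absolute continuity is exactly the condition under which no penalty is needed. For all other data, the normal part of $R_1$ suffices, and every penalty of the form \eqref{eq:pen} that suffices must detect all normal directions at the data points.

Our bounds are local. The slow features in Theorem~\ref{thm:main}(ii) may vary on very small scales, as in the Cantor-GAN, and the neighborhood described by the linearization then shrinks with $k$. It remains open how the training time on a general distribution depends on a bound for the second derivatives of the features.

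\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Preliminaries}

This section treats the recursion \eqref{eq:dyn} for arbitrary $B$ and $Q\succeq0$. Replacing
\begin{equation}\label{eq:scale}
(\psi,B,Q)\quad\text{by}\quad\bigl(\sqrt{h_G/h_D}\,\psi,\ \sqrt{h_Gh_D}\,B,\ h_DQ\bigr)
\end{equation}
sets both learning rates to $1$ and leaves $\theta_t$ unchanged.

\subsection{Lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
After \eqref{eq:scale} we have $0\preceq Q\preceq2I$. Assume $S<\infty$ and fix $\epsilon>e^\T Qe$. We must show $S\ge1/(8\epsilon)$. Write $B^\T e=\sigma w$ with $|w|=1$ and $\sigma>0$, so that $Bw=\sigma e$. Start from $(\theta_0,\psi_0)=(w,0)$, which gives $\theta_1=w$.

The sequence $\theta_t$ is bounded and $\|I-Q\|\le1$, so $\psi_t$ grows at most linearly. For complex $|\lambda|>1$ we may therefore define
\[
X=\sum_{t\ge0}\lambda^{-t-1}\theta_{t+\alpha},\qquad Y=\sum_{t\ge0}\lambda^{-t-1}\psi_t,\qquad a=w^\T X.
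\]
By Cauchy--Schwarz, $|a|^2\le S/(|\lambda|^2-1)$. The recursion becomes
\begin{equation}\label{eq:z}
(\lambda-1)X+\lambda^\alpha B^\T Y=w,\qquad(\lambda-1)Y+QY=BX.
\end{equation}
Multiply these equations by $w^\T$ and $e^\T$, respectively, and eliminate $e^\T Y$. With $\chi(\lambda)=(\lambda-1)^2+\lambda^\alpha\sigma^2$, the result is $\lambda-1=\chi(\lambda)a-\lambda^\alpha\sigma e^\T QY$. Hence
\begin{equation}\label{eq:key}
1\le\frac{|\chi(\lambda)|}{|\lambda-1|}\,|a|+\frac{|\lambda|^\alpha\sigma}{|\lambda-1|}\sqrt{\epsilon\,Y^*QY}.
\end{equation}

\emph{Simultaneous updates.} Take $\lambda=1+\epsilon+i\sigma$. Multiplying the equations \eqref{eq:z} by $X^*$ and $Y^*$ and taking real parts gives
\[
\operatorname{Re}a=\epsilon(|X|^2+|Y|^2)+Y^*QY,
\]
so $Y^*QY\le|a|$. Also $|\chi(\lambda)|=\epsilon|\epsilon+2i\sigma|\le2\epsilon|\lambda-1|$ and $\sigma\le|\lambda-1|$. Thus \eqref{eq:key} yields $1\le2\epsilon|a|+\sqrt{\epsilon|a|}$, which forces $|a|\ge1/(4\epsilon)$. It follows that $S\ge2\epsilon|a|^2\ge1/(8\epsilon)$.

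\emph{Alternating updates.} Let
\[
H(\theta,\psi)=|\theta|^2-\theta^\T B^\T\psi+\psi^\T(I-Q/2)\psi,\qquad\bar\psi_t=\tfrac12(\psi_t+\psi_{t+1}).
\]
Along any trajectory, $H_t=\theta_t^\T\theta_{t+1}+\psi_t^\T(I-Q/2)\psi_t$. We have $\theta_{t+2}-\theta_t=-2B^\T\bar\psi_t$ and $B\theta_{t+1}=\psi_{t+1}-\psi_t+Q\psi_t$, and therefore
\[
H_{t+1}-H_t=-2\bar\psi_t^\T Q\bar\psi_t .
\]
If $\theta_t\to0$, then $\liminf H_t\ge0$, so $2\sum_t\bar\psi_t^\T Q\bar\psi_t\le H_0$.

The initial points with $\theta_t\to0$ form a subspace. It contains $(w,0)$ and its successor $(w,\sigma e)$, hence also $(w,e)$. Thus $0\le H(w,e)\le2-\sigma$. Since $\sigma\le2$, we can write $\chi(\lambda)=(\lambda-\zeta)(\lambda-\bar\zeta)$ with $|\zeta|=1$ and $|\zeta-1|=\sigma$.

Take $\lambda=s\zeta$ with $s>1$, and put $c=|\lambda+1|\sqrt{(s-1)/s}$. We have
\begin{gather*}
|\lambda-1|^2=(s-1)^2+s\sigma^2\ge s\sigma^2,\\
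s|\lambda-\bar\zeta|^2=s(s-1)^2+s^2|\zeta^2-1|^2\le(s^2-1)^2+s^2|\zeta^2-1|^2=|\lambda^2-1|^2 .
\end{gather*}
The second line gives $|\chi(\lambda)|/|\lambda-1|\le c\sqrt{s-1}$, so the first term of \eqref{eq:key} is at most $c\sqrt{S/2}$. Our trajectory has $H_0=1$ and $\frac12(\lambda+1)Y=\sum_t\lambda^{-t-1}\bar\psi_t$. By Cauchy--Schwarz,
\[
Y^*QY\le\frac{2}{|\lambda+1|^2(s^2-1)}\le\frac1{sc^2}.
\]
Hence \eqref{eq:key} yields $1\le c\sqrt{S/2}+\sqrt\epsilon/c$. As $s$ ranges over $(1,\infty)$, $c$ takes every positive value. The choice $c=2\sqrt\epsilon$ gives $S\ge1/(8\epsilon)$.
\end{proof}

We also need a finite-time bound for the undamped recursion.

\begin{lemma}\label{lem:free}
If $Q=0$ and $\psi_0=0$, then $\sum_{t=0}^J|\theta_t|^2\ge J|\theta_0|^2/4$ for all $J\ge1$ and all learning rates.
\end{lemma}

\begin{proof}
By diagonalizing $B^\T B$, it suffices to consider $a_0=a_1=1$ and $a_{t+2}-2a_{t+1}+a_t=-\eta a_{t+\alpha}$ with $\eta\ge0$. The case $\eta=0$ is clear. For $0<u\le\pi/2$ and $M>0$ we have $\sin(Mu)/\sin u\ge-M/2$, because a negative numerator requires $u>\pi/M$, and then $\sin u\ge2/M$.

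For $\alpha=0$, we have $a_t=\operatorname{Re}(1+i\sqrt\eta)^t$. With $u=\arctan\sqrt\eta$,
\[
\sum_{t=0}^Ja_t^2\ge\sum_{t=0}^J\cos^2(tu)=\frac{2J+3}4+\frac{\sin((2J+1)u)}{4\sin u}\ge\frac J4 .
\]
For $\alpha=1$ and $\eta=2-2\cos u\le2$, we have $a_t=\cos((t-\frac12)u)/\cos(u/2)$, so
\[
\sum_{t=1}^Ja_t^2\ge\frac J2+\frac{\sin(2Ju)}{4\sin u}\ge\frac J4 .
\]
For $\alpha=1$ and $\eta>2$, the quantity $a_t^2+(\eta-2)a_ta_{t+1}+a_{t+1}^2$ is conserved and equals $\eta$. It is at most $\frac\eta2(a_t^2+a_{t+1}^2)$, so $a_t^2+a_{t+1}^2\ge2$ for every $t$.
\end{proof}

\subsection{Upper bound}

We add small cross terms to the squared norm, as in the theory of hypocoercivity \citep{villani}.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Replace $(\psi,B,Q)$ by $(\bar q\psi/\bar b,B/\bar b,Q/\bar q)$. Then both learning rates equal $h$, $\|B\|,\|Q\|\le1$, and $B^\T QB\succeq\kappa I$ with $\kappa\le1$. For $z=(\theta,\psi)$ put
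\begin{gather*}
u=B^\T\psi,\qquad y=|Q^{1/2}\psi|,\qquad M=|\theta|^2+|u|^2+y^2,\\
X=-\theta^\T B^\T Q\psi+\tfrac\kappa2\theta^\T u,\qquad\mathcal E=|z|^2+\tfrac\kappa4X.
\end{gather*}
Since $|X|\le\frac32|\theta||\psi|$, we have $\frac12|z|^2\le\mathcal E\le2|z|^2$. A dot will denote the derivative in the direction $\dot z=(-u,B\theta-Q\psi)$. Then
\begin{align*}
\dot X&\le-\kappa|\theta|^2+y|\theta|+y|u|+\tfrac\kappa2\bigl(-|u|^2+|\theta|^2+y|\theta|\bigr)\\
&\le-\tfrac\kappa4(|\theta|^2+|u|^2)+\tfrac4\kappa y^2 .
\end{align*}
The derivative of $|z|^2$ is $-2y^2$, so $\dot{\mathcal E}\le-\kappa^2M/16$.

One step adds $h\dot z+\delta$ to $z$, where $\delta=(0,-\alpha h^2Bu)$. The derivative of $\mathcal E$ in direction $\delta$ is at most $\alpha h^2(-2|u|^2+\frac38|\theta||u|)\le h^2M$. Moreover $|\dot z|^2\le2M$, so $\mathcal E(h\dot z+\delta)\le2(\sqrt2+1)^2h^2M\le12h^2M$. As $\mathcal E$ is quadratic,
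\[
\mathcal E_{t+1}-\mathcal E_t\le\Bigl(-\frac{h\kappa^2}{16}+13h^2\Bigr)M_t=-\frac{h\kappa^2}{32}M_t .
\]
Summing gives $\sum_tM_t\le64\cdot416\,\kappa^{-4}|z_0|^2$.
\end{proof}

\section{Tangent spaces}

\subsection{Absolute continuity}

The following is the one deep result that we use without proof.

\begin{thm}[{\citealp[Corollary 1.12]{dpr}}]\label{thm:dpr}
Let $\tau_1,\dots,\tau_d$ be fluxes and let $\mu$ be a positive Radon measure on $\R^d$ with $\mu\ll|\tau_i|$ for all $i$. If the vectors $d\tau_i/d|\tau_i|$ span $\R^d$ at $\mu$-almost every point, then $\mu$ is absolutely continuous with respect to Lebesgue measure.
\end{thm}

We record its known consequence for tangent spaces.

\begin{lemma}\label{lem:ac}
Write $p=p_{\rm ac}+p_{\rm sing}$. Then $T=\R^d$ holds $p_{\rm ac}$-almost everywhere, and $T\ne\R^d$ holds $p_{\rm sing}$-almost everywhere.
\end{lemma}

\begin{proof}
A Gaussian measure times a coordinate vector is a flux. Its density with respect to $p$ is a nonzero multiple of that vector $p_{\rm ac}$-almost everywhere. This proves the first claim.

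The set $\{T=\R^d\}$ is a countable union of sets $E$ on which a fixed $d$-tuple of the $v_i$ spans $\R^d$. For each index in the tuple, $p|_E\ll|\tau_i|$ and $d\tau_i/d|\tau_i|=v_i/|v_i|$ at $p$-almost every point of $E$. By Theorem~\ref{thm:dpr}, $p|_E$ is absolutely continuous, so $p_{\rm sing}(E)=0$.
\end{proof}

\subsection{Slopes of weakly damped features}

The next lemma identifies $N$ with the slopes that survive when the damping tends to zero. Without a penalty, it is a form of the closability theorem of \citet{abm}. We give a direct proof, since we need both the penalty and the exact Lipschitz constant.

\begin{lemma}\label{lem:slopes}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\varphi_k$ be bounded $C^1$ functions with $\|\nabla\varphi_k\|_\infty\le\Lambda$ and $q(\varphi_k)\to0$. If $\nabla\varphi_k\to\xi$ weak-$*$ in $L^\infty(p)$, then $\xi\in N$ $p$-almost everywhere.
\item[(b)] Let $\xi$ be a Borel field with $\xi\in N$ and $|\xi|\le1$. There are $\varphi_k\in C_c^\infty$ with $\|\nabla\varphi_k\|_\infty\le1$, $\|\varphi_k\|_\infty\to0$, $q(\varphi_k)\to0$ and $\nabla\varphi_k\to\xi$ in $L^2(p)$.
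\end{enumerate}
\end{lemma}

\begin{proof}
(a) From $q(\varphi_k)\to0$ we get $\varphi_k\to0$ and $\sqrt\rho A\nabla\varphi_k\to0$ in $L^2(p)$. The second limit gives $\rho A\xi=0$. It remains to prove $v\cdot\xi=0$ almost everywhere for each flux $\tau$ with density $v=d\tau/dp$.

Let $\chi=\operatorname{sign}(v\cdot\xi)$, redefined as zero on a $p$-null set that carries the $p$-singular part of $\tau$. Then $\chi\tau=\chi vp$. Given $\epsilon>0$, choose $\tilde\chi\in C_c^\infty$ with $\int|\tilde\chi-\chi|\,d|\tau|\le\epsilon$. By the product rule, $\tilde\tau=\tilde\chi\tau$ is a flux. By cutoff and mollification, \eqref{eq:flux} extends to bounded $C^1$ functions with bounded gradient.

For $\delta>0$, let $g_\delta:\R\to[-2\delta,2\delta]$ be $C^1$, with $0\le g_\delta'\le1$ and $g_\delta(s)=s$ for $|s|\le\delta$. The gradients of $\varphi_k$ and $g_\delta\circ\varphi_k$ agree where $|\varphi_k|\le\delta$. Applying \eqref{eq:flux} to $\tilde\tau$ and $g_\delta\circ\varphi_k$ gives
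\[
\bigl|\E_p[\chi v\cdot\nabla\varphi_k]\bigr|\le\Lambda\E_p\bigl[|v|\,1_{\{|\varphi_k|>\delta\}}\bigr]+\Lambda\epsilon+2\delta C_{\tilde\tau}.
\]
Let $k\to\infty$, then $\delta\to0$, then $\epsilon\to0$. We obtain $\E_p|v\cdot\xi|=0$.

(b) Let $\mu=p+\nu_s$, and set $\xi=0$ on a $p$-null set that carries $\nu_s$. For $\delta>0$ consider the symmetric convex set
\[
\mathcal K_\delta=\{\nabla\varphi:\ \varphi\in C_c^\infty,\ \|\varphi\|_\infty\le\delta,\ \|\nabla\varphi\|_\infty\le1\}.
\]
We claim that $\xi$ lies in its closure in $L^2(\mu)$. Otherwise there is $v\in L^2(\mu;\R^d)$ with
\[
s:=\sup_{\nabla\varphi\in\mathcal K_\delta}\int v\cdot\nabla\varphi\,d\mu<\int v\cdot\xi\,d\mu=\E_p[v\cdot\xi].
\]
Equip $C_0(\R^d)\times C_0(\R^d;\R^d)$ with the maximum of the two supremum norms. On the subspace of pairs $(\varphi/\delta,\nabla\varphi)$, the functional $\int v\cdot\nabla\varphi\,d\mu$ has norm $s$. The Hahn--Banach and Riesz theorems give a scalar measure $\zeta_0$ and a vector measure $\zeta$, each of total variation at most $s$, such that
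\[
\int v\cdot\nabla\varphi\,d\mu=\frac1\delta\int\varphi\,d\zeta_0+\int\nabla\varphi\cdot d\zeta .
\]
Thus $v\mu-\zeta$ is a flux, and $v-d\zeta/dp\in T$ almost everywhere. Since $\xi\perp T$ and $|\xi|\le1$,
\[
\E_p[v\cdot\xi]=\E_p\Bigl[\frac{d\zeta}{dp}\cdot\xi\Bigr]\le s.
\]
This contradiction proves the claim.

Now choose $\varphi_k$ as in the definition of $\mathcal K_{1/k}$ with $\nabla\varphi_k\to\xi$ in $L^2(\mu)$. The terms $\E_p[\varphi_k^2]$, $W(\varphi_k)$ and $\int|A\nabla\varphi_k|^2d\nu_s$ tend to zero. By dominated convergence, $\E_p[\rho|A\nabla\varphi_k|^2]\to\E_p[\rho|A\xi|^2]=0$. Hence $q(\varphi_k)\to0$.
\end{proof}

\section{Uniform convergence}

\subsection{Proof of the characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We claim that there is $q_0>0$ such that $q(\varphi)\ge q_0$ for every bounded $C^1$ function with $\|\nabla\varphi\|_\infty\le\Lambda$ and $|b(\varphi)|\ge\beta$. If not, take such functions with $q(\varphi_k)\to0$. Along a subsequence, $\nabla\varphi_k$ converges weak-$*$ to a field $\xi$ with $|\xi|\le\Lambda$. By Lemma~\ref{lem:slopes}(a), $\xi=\Pi\xi$. Therefore
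\[
\beta\le\lim_k|b(\varphi_k)|=|f'(0)|\max_{|w|=1}\E_p[\Pi Vw\cdot\xi]\le\Lambda\omega,
\]
a contradiction.

Let $D\in\mathcal D(\Lambda,\beta)$. A unit vector $\psi$ in the range of $B$ satisfies $|B^\T\psi|\ge\beta$, so $\psi^\T Q\psi\ge q_0$. Hence $B^\T QB\succeq q_0\beta^2I$. We also have $\|B\|\le|f'(0)|\Lambda\E_p\|V\|$ and $\|Q\|\le C\Lambda^2$, where $C$ depends only on $f$ and the penalty. None of these bounds depends on $D$, and Lemma~\ref{lem:upper} applies.

(ii) Let $w_0$ attain the maximum in the definition of $\omega$. Put $\xi=\Pi Vw_0/|\Pi Vw_0|$, with $\xi=0$ where the denominator vanishes. Take $\varphi_k$ from Lemma~\ref{lem:slopes}(b). By dominated convergence,
\[
b_k:=b(\varphi_k)\to b_\infty:=f'(0)\E_p[V^\T\xi],\qquad|b_\infty|\ge|w_0^\T b_\infty|=\omega .
\]
We may assume that $|b_k|\ge\omega/2$ and $\|\varphi_k\|_\infty\le1/2$ for all $k$. With a new scalar parameter $s$, define
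\[
D^k_{\psi,s}=D_\psi+(s-c_k^\T\psi)\varphi_k,\qquad c_k=Bb_k/|b_k|^2 .
\]
Setting $s=c_k^\T\psi$ recovers $D_\psi$. The features of $D^k$ satisfy the required bounds with $\Lambda'=\Lambda+1+2\|B\|/\omega$.

Let $P_k$ be the orthogonal projection onto $b_k^\perp$. The coupling of $D^k$ is given by
\[
B_k^\T(\psi,s)=P_kB^\T\psi+sb_k,\qquad B_kw=(BP_kw,\ b_k^\T w).
\]
Thus $|B_kw|\ge\beta'|w|$ with $\beta'=\min(\beta,\omega/2)$. The new coordinate vector $e=(0,1)$ satisfies $B_kB_k^\T e=|b_k|^2e$.

The damping of $D^k$ has $e^\T Q_ke=q(\varphi_k)\to0$. By Cauchy--Schwarz for $q$, it follows that $Q_k\to Q\oplus0$. Lemma~\ref{lem:lower} now gives
\[
S^*\ge\frac{\|Q_k\|}{16\,q(\varphi_k)}\to\infty .
\]
For fixed learning rates, the update matrices converge as $k\to\infty$. In the limit, the plane spanned by the generator direction $b_\infty$ and the discriminator direction $e$ is invariant and undamped. For simultaneous updates, its eigenvalues are $1\pm i\sqrt{h_Gh_D}\,|b_\infty|$. The last claim follows from the continuity of eigenvalues.

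(iii) With the same $\varphi_k$, take $D^k_\psi=\Lambda(\psi_1\varphi_k+\psi_2/2)$. Its coupling is $(\Lambda b_k,0)^\T$, so $D^k\in\mathcal D(\Lambda,\beta)$ for large $k$. Lemma~\ref{lem:lower} with $e=(1,0)$ gives $S^*\ge q(1/2)/(16q(\varphi_k))\to\infty$.

Finally, if $\omega=0$, then (i) gives uniform convergence. If $\omega>0$, we need one discriminator to which (ii) applies. By our restriction of $\theta$, the vectors $b(\varphi)$ with $\varphi\in C_c^\infty$ span $\R^n$. Choose $n$ functions for which they form a basis, add the constant function, and let $D_\psi$ be their linear combination with coefficients $\psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $w$ is one of the discarded generator directions, then $(Vw)p$ has zero divergence. It is thus a flux, and $\Pi Vw=0$. So $\omega=0$ if and only if $\Pi Vw=0$ almost everywhere for every $w$ in the full parameter space. With an output bias, the fields $Vw$ include all constant fields, and the condition becomes $\Pi=0$.

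Without a gradient term, $N=T^\perp$, and (i) follows from Lemma~\ref{lem:ac}. For $A=\sqrt\gamma I$, we have $N=\{0\}$ where $\rho>0$ and $N=T^\perp$ where $\rho=0$. By Lemma~\ref{lem:ac}, the condition is that $\rho>0$ holds $p_{\rm sing}$-almost everywhere. This is equivalent to $p_{\rm sing}\ll\nu$.
\end{proof}

\subsection{Larger learning rates}

\begin{remark}\label{rem:large}
In Theorem~\ref{thm:main}(ii), we have $S\to\infty$ for every sequence of learning rates, admissible or not, for which the update matrices have spectral radius at most $1$.
\end{remark}

\begin{proof}
Suppose that $S$ is bounded along a subsequence. If the update matrix has size $M$, its trace lies between $-M$ and $M-h_D\operatorname{tr}Q_k$. Hence $h_D$ is bounded. Since $\theta_2=\theta_0-h_Gh_DB_k^\T B_k\theta_0$, the product $h_Gh_D$ is bounded too. Pass to a subsequence on which both converge. For $\psi_0=0$, each $\theta_t$ is a polynomial in $h_D$, $h_Gh_D$ and the entries of $B_k$ and $Q_k$. The limiting iterates from $\theta_0=b_\infty/|b_\infty|$ are therefore square summable by Fatou's lemma. But they follow the undamped recursion, which contradicts Lemma~\ref{lem:free}.
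\end{proof}

\section{Gaussian kernel discriminators}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Let $\mathcal M$ be the manifold and $\varrho$ the density of $p$. Rescaling by $\ell$ in local charts gives, uniformly in $x\in\mathcal M$, for $j\ge0$ and continuous $g$,
\begin{equation}\label{eq:laplace}
\int|x-y|^jK(x,y)\,dp(y)=O(\ell^{r+j}),\qquad
\ell^{-r}\!\int K(x,y)g(y)\,dp(y)\to(2\pi)^{r/2}\varrho(x)g(x).
\end{equation}
For a unit vector $w$, split $Vw=v^\parallel+v^\perp$ into its tangential and normal parts. By the reproducing property, $Bw=f'(0)(\varphi^\parallel+\varphi^\perp)$, where
\[
\varphi^\bullet(x)=\int v^\bullet(y)\cdot\nabla_yK(x,y)\,dp(y).
\]
All estimates below are uniform in $w$, and $\|\cdot\|_K$ is the Hilbert space norm.

Integration by parts on $\mathcal M$ gives $\varphi^\parallel=-\int K(\cdot,y)\,\varrho^{-1}\operatorname{div}_{\mathcal M}(\varrho v^\parallel)\,dp(y)$. By \eqref{eq:laplace}, $\varphi^\parallel=O(\ell^r)$ on $\mathcal M$ and $\|\varphi^\parallel\|_K^2=O(\ell^r)$.

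For the normal part, we use $\nabla_yK=\ell^{-2}(x-y)K$ and the bound $|v^\perp(y)\cdot(x-y)|\le C|x-y|^2$ for $x,y\in\mathcal M$. These give $\varphi^\perp=O(\ell^r)$ on $\mathcal M$, and
\begin{align*}
\|\varphi^\perp\|_K^2&=\iint v^\perp(x)^\T\Bigl(\frac I{\ell^2}-\frac{(x-y)(x-y)^\T}{\ell^4}\Bigr)v^\perp(y)\,K(x,y)\,dp(x)\,dp(y)\\
&=\ell^{r-2}\Bigl((2\pi)^{r/2}\E_p[\varrho|v^\perp|^2]+o(1)\Bigr).
\end{align*}
By hypothesis, the last expectation is bounded below on unit vectors $w$. So all eigenvalues of $B^\T B$ are of order $\ell^{r-2}$.

Without a penalty, let $w$ be an eigenvector of $B^\T B$ and $e=Bw/\|Bw\|_K$. Then $e^\T Qe=O(\ell^{2r}/\ell^{r-2})=O(\ell^{r+2})$. The form $\E_p[\varphi^2]$ has the same norm as the integral operator with kernel $K$ on $L^2(p)$. Testing this operator on the constant function gives $\|Q\|\ge c\ell^r$. Lemma~\ref{lem:lower} yields $S^*=\Omega(\ell^{-2})$.

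With $R_1$, the Schur test for the kernels $K$ and $\nabla_x\nabla_y^\T K$, together with \eqref{eq:laplace}, gives $\|Q\|=O(\ell^{r-2})$. By Cauchy--Schwarz, $|b(\varphi)|^2\le C\E_p|\nabla\varphi|^2$, so $Q\succeq cBB^\T$. Hence $B^\T QB\succeq c(B^\T B)^2\succeq c'\ell^{2(r-2)}I$. Lemma~\ref{lem:upper} applies with $\kappa$ independent of $\ell$.
\end{proof}

\section{Finite training sets}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Here $n=md$ and $B^\T\psi=\frac{f'(0)}m(\nabla\varphi_\psi(x_i))_{i\le m}$.

(i) Without a penalty, $Q$ has rank at most $m$. Run the undamped recursion from $(\theta_0,0)$. The conditions $Q\psi_t=0$ for $1\le t\le d-1$ are at most $m(d-1)<n$ linear constraints on $\theta_0$, so some unit vector satisfies them. From this vector, the damped and undamped trajectories agree up to time $d$. Lemma~\ref{lem:free} gives $S\ge d/4$.

For (ii) and (iii), we give each $x_i$ its own parameter vector in $\R^d$ and join the local definitions of $D$ by smooth cutoffs with disjoint supports. The dynamics splits into $m$ identical blocks, and we describe one of them. Changing the sign of $\psi$ if necessary, we assume $f'(0)>0$. We choose $h_Gh_D=m^2/f'(0)^2$ and use the normalization \eqref{eq:scale}.

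(ii) Let $D_\psi(x)=\psi^\T(x-x_i)$ near $x_i$, and let $h_D=(2-\alpha)m/\gamma$. Then $B=I$ and $Q=(2-\alpha)I$. This is the critically regularized Dirac-GAN of \citet{mgn} in each coordinate, with the damping adjusted in the alternating case. For both values of $\alpha$, one step maps $(\theta,\psi)$ to $(\theta-\psi,\theta-\psi)$, and two steps map it to zero.

(iii) With the convention $\psi_{d+1}=0$, let
\[
D_\psi(x)=\psi_1+\sum_{j=1}^d(\psi_j-\psi_{j+1})(x-x_i)_j
\]
near $x_i$, and let $h_D=m/(2|f''(0)|)$. Subscripts now denote coordinates. One alternating step reads
\[
\theta_j^+=\theta_j-\psi_j+\psi_{j+1},\qquad\psi_1^+=\theta_1^+,\qquad\psi_j^+=\psi_j+\theta_j^+-\theta_{j-1}^+\quad(j\ge2).
\]
This is the leapfrog scheme for a wave equation with one absorbing end. The differences $u_j=\theta_j-\psi_j$ satisfy $u_1^+=0$ and $u_j^+=u_{j-1}$, so they vanish after $d$ steps. From then on $\psi=\theta$, $\theta_j^+=\theta_{j+1}$ for $j<d$, and $\theta_d^+=0$. After $d$ further steps the state is zero.
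\end{proof}

\end{document}
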